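\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Analyzable SGD}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fNN}{f_{\mathsf{NN}}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{A Short Proof that SGD Learns Noisy Parities\\ under Positive Distribution Shift}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
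\maketitle

\begin{abstract}
We revisit the theorem of Medvedev et al.\ (2026) that layerwise SGD on a two-layer ReLU network, trained on one fixed input distribution, learns noisy parities with respect to every test distribution. The original proof builds a network that computes the parity, imports a last-iterate theorem to compete with its loss, and converts the loss bound into a uniform bound. We give a shorter proof that works directly with the prediction at one test point. The normal equations show that the ridge solution has a margin on the whole hypercube, and a telescoping sum shows that SGD stays within that margin. The network, initialization, training rule and training distribution are unchanged, and the only probabilistic inequality needed is Markov's. For dimension $d$, excess error $\eps$ and noise rate $\eta$, the sample bound improves from $\tilde O(d^9\eps^{-3}(1-2\eta)^{-6})$ to $\tilde O(d^7\eps^{-1}(1-2\eta)^{-2})$.
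\end{abstract}

\section{Introduction}

We consider a learner that will be tested on a distribution $\cD$ over $\{\pm1\}^d$, and whose training inputs come from a second distribution $\cD'$, chosen to make learning easy. \citet{medvedev2026} develop this view under the name \emph{Positive Distribution Shift (PDS)}. Their central example is the class $\mathsf{Parity}^k_d$ of parities $\chi_S(x)=\prod_{i\in S}x_i$ with $|S|=k$. With noisy labels this class is believed to be intractable under uniform inputs. They show that after a suitable shift it is learned by gradient descent on an ordinary two-layer network.

Throughout, the label $y=f(x)$ is $\chi_S(x)$, flipped independently with probability $\eta<1/2$. We write $\gamma=1-2\eta$, so that $\E[y\mid x]=\gamma\chi_S(x)$. The error of a classifier $h$ is
\begin{equation}\label{eq:risk}
L_{\cD,f}(h)=\Pr_{(x,y)\sim(\cD,f)}[h(x)\ne y]=\eta+\gamma\Pr_{x\sim\cD}[h(x)\ne\chi_S(x)].
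\end{equation}

\begin{definition}[D-DS-PAC Learning with Label Noise; \citealp{medvedev2026}]
A rule $A$ \emph{D-DS-PAC learns} a class $\cH$ with noise rate $\eta$ and sample size $m(\eps)$ if each $\cD$ admits a training distribution $\cD'$ such that
\[
\E_{S'\sim(\cD',f)^{m(\eps)}}\big[L_{\cD,f}(A(S'))\big]\le\eta+\eps
\]
for all $\eps>0$ and all noisy targets $f$ from $\cH$. In particular, $\cD'$ cannot depend on the target.
\end{definition}

In this paper we reprove Theorem~4.5 of \citet{medvedev2026}, which says that layerwise SGD learns noisy parities of any sparsity in this sense. Among their results we regard it as the main one, since it establishes their thesis that a shift independent of the target can make a hard class tractable for gradient training of a standard architecture. Our proof is self-contained and gives better bounds.

\section{Warm-Up: The Ridge Solution Is Correct Everywhere}\label{sec:warm-up}

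The parity depends on $x$ only through $U(x)=\sum_{i\in S}x_i$. Suppose for now that the first layer has found $U$ exactly, so that the hidden layer outputs a vector $\psi(U)$ of shifted ReLUs of $\pm U$. Training the top layer is then ridge regression, with some penalty $\lambda$. Let $\bar a$ be its population solution and $r(U)=\gamma\chi_S-\ip{\bar a}{\psi(U)}$ its residual. The normal equations read $\E[r(U)\psi(U)]=\lambda\bar a$.

A second difference of ReLUs is a hat function. So each value $u$ has a vector $h_u$ of constant norm with $\ip{h_u}{\psi(U)}=\one[U=u]$. Pairing the normal equations with $h_u$ gives
\[
\Pr[U=u]\cdot r(u)=\lambda\ip{h_u}{\bar a}.
\]
The training distribution gives every value of $U$ probability $\Omega(1/d)$, and comparison with the zero predictor gives $\|\bar a\|\le\gamma/\sqrt\lambda$. Hence $|r(u)|=O(\gamma d\sqrt\lambda)$ for every $u$. If $\lambda$ is a small multiple of $d^{-2}$, the ridge solution has the right sign on the entire cube, with a margin.

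The same calculation tolerates an inexact first layer. After that, it remains to show that one scalar, the prediction of SGD at the test point, is close to the prediction of $\bar a$. This is a variance computation. We never need to estimate the loss or the norm of the SGD iterates.

The scheme of one gradient step followed by a convex problem was used for parities by \citet{daniely2020}, \citet{barak2022} and \citet{cornacchia2023}; see also \citet{abbe2023curriculum}. These analyses, like that of \citet{medvedev2026}, exhibit a good top layer and compete with its loss. We keep two ideas of \citet{medvedev2026}: soft-thresholding the first gradient isolates $S$, and their training distribution puts substantial mass on every value of $U$. What we replace is the argument leading from these facts to the test error. Appendix~\ref{app:related} gives the sources of our other tools.

\section{Noisy Parities Are DS-PAC Learnable with SGD}\label{sec:main}

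\paragraph{Training distribution.} Under $\cD_1$ the coordinates are independent, and each equals $-1$ with probability $1/d$. Under $\cD_2$ the number of $+1$ coordinates is uniform on $\{0,\dots,d\}$, and their positions are uniformly random. We train on $\cD'=\frac12\cD_1+\frac12\cD_2$.

\paragraph{Training rule.} The following is Analyzable SGD~4.4 of \citet{medvedev2026}, with the updates spelled out as in their Appendix~C, including the convention $\ReLU'(0)=1$.

\begin{algorithm}[Layerwise SGD with $\ell_1$-regularization]\label{alg:sgd}
The network is
\[
\fNN(x)=\sum_{j=1}^N a_j\ReLU(\ip{w_j}{x}+b_j),\qquad N=4d+6,
\]
and the loss is $\frac12(y-\fNN(x))^2$. Initially $w_j=0$, and $(a_j^0,b_j)$ runs once through $\{\pm1\}\times\{-d-1,\dots,d+1\}$. The biases are never changed.
\begin{enumerate}
\item Take one proximal gradient step on the first layer, using the average loss $\hat L$ over $n$ samples:
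\[
w_j=s_1\,\rho_{\lambda_1}(-\nabla_{w_j}\hat L),\qquad \rho_\lambda(v)=\sign(v)(|v|-\lambda)_+\ \text{ coordinatewise}.
\]
\item Let $\phi(x)\in\R^N$ be the resulting hidden layer. For $t=1,\dots,T$, draw a fresh sample and set
\[
a^t=(1-s_2\lambda_2)a^{t-1}+s_2\big(y_t-\ip{a^{t-1}}{\phi(x_t)}\big)\phi(x_t).
\]
\end{enumerate}
The output is the last iterate, $\hat h(x)=\sign\ip{a^T}{\phi(x)}$. The run uses $n+T$ samples and $T+1$ steps.
\end{algorithm}

\begin{theorem}[Layerwise SGD D-DS-PAC Learns Noisy Parities]\label{thm:main}
Let $0\le k\le d$, $\eta\in[0,\frac12)$ and $\eps\in(0,1]$. There are stepsizes and regularization parameters, depending only on $(d,k,\eta,\eps)$, and
\[
n=O\!\left(\frac{d^7}{\eps\gamma^2}\right),\qquad T=O\!\left(\frac{d^5\log(2d/\gamma)}{\eps\gamma^2}\right),
\]
such that for every noisy target $f$ from $\mathsf{Parity}^k_d$ and every test distribution $\cD$, Analyzable SGD~\ref{alg:sgd} trained on $\cD'$ satisfies $\E[L_{\cD,f}(\hat h)]<\eta+\eps$.
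\end{theorem}

Theorem~4.5 of \citet{medvedev2026} has the same conclusion with $O\big(d^9\eps^{-3}\gamma^{-6}\log\frac{d}{\eps^2\gamma^2}\big)$ samples and steps, and the hyperparameters in its proof depend on the same four quantities. It therefore follows from Theorem~\ref{thm:main}, which we prove in Appendix~\ref{app:proof}.

Those authors list this theorem as the only one of their results for which they do not claim a high-probability version. Replacing our two second-moment bounds by exponential ones supplies such a version. This addition is proved in Appendix~\ref{app:whp} and is not used for Theorem~\ref{thm:main}.

\begin{theorem}[Layerwise SGD Recovers the Parity with High Probability]\label{thm:whp}
Let $k$ and $\eta$ be as above and let $\delta\in(0,1)$. With suitable hyperparameters and
\[
n=O\!\left(\frac{d^7\log(2d/\delta)}{\gamma^2}\right),\qquad T=O\!\left(\frac{d^5(d+\log(1/\delta))\log(2d/\gamma)}{\gamma^2}\right),
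\]
Analyzable SGD~\ref{alg:sgd} trained on $\cD'$ returns $\hat h=\chi_S$ on all of $\{\pm1\}^d$ with probability at least $1-\delta$.
\end{theorem}

\section{Summary and Open Questions}

A guarantee for all test distributions is the same as a guarantee at each test point, and the pointwise statement turns out to be the easier one to prove. Table~\ref{tab:compare} records what this saves.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Step} & \textbf{\citet{medvedev2026}} & \textbf{This paper}\\
\midrule
Properties of $\cD_2$ & Correlations by cases, and a hypergeometric sum & One rank argument for both\\
Quality of the features & An explicit parity network, and a perturbation bound for its loss & Normal equations paired with a hat function\\
Last iterate of SGD & Imported from \citet{abbe2023leap} & One telescoping sum\\
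Transfer to $\cD$ & A second perturbation, at the trained top layer, and an $L^2$-to-$L^\infty$ conversion & Immediate, as both bounds are already pointwise\\
\bottomrule
\end{tabularx}
\caption{The two proofs, step by step.}\label{tab:compare}
\end{table}

The argument leaves two questions open.
\begin{itemize}
\item \emph{How many samples does the first step need?} Our $d^7$ comes from requiring the first layer to be accurate in $\ell_1$. Identifying $S$ takes only $\tilde O(d^2/\gamma^2)$ samples \citep[Theorem~4.3]{medvedev2026}.
\item \emph{Can the tuning to $k$ and $\eta$ be removed?} We use $k$, and the exact value of $\eta$, only in the first step. The second phase needs just a lower bound on $\gamma$.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem[Abbe et~al.(2023a)]{abbe2023leap}
E.~Abbe, E.~Boix-Adser\`a, and T.~Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. In \emph{COLT}, 2023. arXiv:2302.11055.

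\bibitem[Abbe et~al.(2023b)]{abbe2023curriculum}
E.~Abbe, E.~Cornacchia, and A.~Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. In \emph{NeurIPS}, 2023. arXiv:2306.16921.

\bibitem[Agrawalla et~al.(2025)]{agrawalla2025}
B.~Agrawalla, K.~Balasubramanian, and P.~Ghosal. Statistical inference for linear functionals of online least-squares SGD when $t\gtrsim d^{1+\delta}$. arXiv:2510.19734, 2025.

\bibitem[Barak et~al.(2022)]{barak2022}
B.~Barak, B.~L. Edelman, S.~Goel, S.~Kakade, E.~Malach, and C.~Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. In \emph{NeurIPS}, 2022.

\bibitem[Bayes(1763)]{bayes1763}
T.~Bayes. An essay towards solving a problem in the doctrine of chances. \emph{Philosophical Transactions of the Royal Society}, 53:370--418, 1763.

\bibitem[Cesa-Bianchi et~al.(2007)]{cesabianchi2007}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352, 2007.

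\bibitem[Cornacchia and Mossel(2023)]{cornacchia2023}
E.~Cornacchia and E.~Mossel. A mathematical model for curriculum learning for parities. In \emph{ICML}, 2023.

\bibitem[Cornacchia et~al.(2026)]{cornacchia2026}
E.~Cornacchia, D.~Mikulincer, and E.~Mossel. The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237, 2026.

\bibitem[Daniely and Malach(2020)]{daniely2020}
A.~Daniely and E.~Malach. Learning parities with neural networks. In \emph{NeurIPS}, 2020.

\bibitem[Hassibi et~al.(1996)]{hassibi1996}
B.~Hassibi, A.~H. Sayed, and T.~Kailath. $H^\infty$ optimality of the LMS algorithm. \emph{IEEE Transactions on Signal Processing}, 44(2):267--280, 1996.

\bibitem[Jain et~al.(2017)]{jain2017}
P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, V.~K. Pillutla, and A.~Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). arXiv:1710.09430, 2017.

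\bibitem[Medvedev et~al.(2026)]{medvedev2026}
M.~Medvedev, I.~Attias, E.~Cornacchia, T.~Misiakiewicz, G.~Vardi, and N.~Srebro. Positive distribution shift as a framework for understanding tractable learning. arXiv:2602.08907, 2026.

\bibitem[Tsilivis et~al.(2026)]{tsilivis2026}
N.~Tsilivis, N.~Joshi, M.~Medvedev, J.~Kempe, and N.~Srebro. Learning through internalization. arXiv:2606.20937, 2026.

\end{thebibliography}

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Positive Distribution Shift.} Later work proves learnability from other kinds of helpful data. \citet{cornacchia2026} learn juntas from random walks with a temporal-difference loss, and \citet{tsilivis2026} learn parities with a transformer from chain-of-thought supervision. These are different settings. We know of no earlier proof of the theorem considered here other than the original.

\paragraph{SGD for least squares.} The error recursion in Lemma~\ref{lem:sgd}, and the orthogonality of its noise terms, are standard. They appear in \citet{jain2017}, who obtain a variance bound of the same order for unregularized SGD by studying its stationary covariance. \citet{abbe2023leap} build on the same decomposition, and \citet{agrawalla2025} use martingales to study linear functionals of the last iterate. Our telescoping step is the energy inequality familiar from LMS filtering \citep{hassibi1996}, applied to the test vector with time reversed.

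\paragraph{Classical tools.} Our description of $\cD_2$ is the billiard-table construction of \citet{bayes1763}. The hat functions are linear B-splines. The inequality $e^{v-v^2}\le1+v$ in Appendix~\ref{app:whp} is a standard device in online learning \citep{cesabianchi2007}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\paragraph{Proof Outline.} Lemma~\ref{lem:first} shows that the first step nearly finds the indicator vector $\one_S$. Lemma~\ref{lem:ridge} shows that the ridge solution is then within $\gamma/2$ of $\gamma\chi_S$ everywhere. Lemma~\ref{lem:sgd} shows that, at any given point, SGD is unlikely to be $\gamma/2$ away from the ridge solution. Expectations over $(x,y)$ refer to $(\cD',f)$, and $\|\cdot\|$ is the Euclidean norm. We assume $k\ge1$ and $d\ge3$ until the last paragraph.

\paragraph{Training Distribution.} Let $V_0,\dots,V_d$ be independent and uniform on $[-1,1]$, and put $x_i=\sign(V_0-V_i)$. Among any $j$ fixed coordinates, the number of $+1$'s is uniform on $\{0,\dots,j\}$, because the rank of $V_0$ among $j+1$ of these variables is uniform. The case $j=d$ and exchangeability show that $x\sim\cD_2$. The case $j=k$ shows that $U(x)=\ip{\one_S}{x}$ satisfies
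\begin{equation}\label{eq:mass}
\Pr_{\cD'}[U=u]\ge\frac1{2(k+1)}\ge\frac1N\qquad\text{for every value $u$ that $U$ takes on the cube.}
\end{equation}
Given $V_0$, the $x_i$ are independent with mean $V_0$. Under $\cD_1$ they are independent with mean $q=1-2/d$. Hence under $\cD'$ a product of $j$ distinct coordinates has mean
\[
M_j=\tfrac12q^j+\tfrac12\E V_0^j\ge0 .
\]
Since $\E V_0^{k-1}\ge\E V_0^{k+1}$, $q^{k-1}\ge q^d\ge1/27$ and $1-q^2\ge2/d$, we have $M_{k-1}-M_{k+1}\ge1/(27d)$.

\paragraph{Hyperparameters.} Put $\kappa=1/(24N)$ and
\begin{align*}
\lambda_1&=\gamma M_{k+1}, & s_1&=\frac1{\gamma(M_{k-1}-M_{k+1})}\le\frac{27d}{\gamma}, & n&=\left\lceil\frac{128Nd^2s_1^2}{\kappa^2\eps}\right\rceil,\\
\lambda_2&=\kappa^2, & s_2&=\frac{\eps\gamma^2}{300N^3}, & T&=\left\lceil\frac{\log(100N^3/\gamma)}{s_2\lambda_2}\right\rceil .
\end{align*}
Then $n$ and $T$ have the orders claimed in the theorem.

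\paragraph{First Layer Training.} The initial network is identically zero, as its neurons cancel in pairs. Thus $-\nabla_{w_j}\hat L=\sigma_j\hat g$, where $\sigma_j=a_j^0\one[b_j\ge0]$ and $\hat g$ is the sample mean of $yx$. The first step therefore produces $w_j=\sigma_jw$ with $w=s_1\rho_{\lambda_1}(\hat g)$.

\begin{lemma}[One Step Finds the Support]\label{lem:first}
With probability at least $1-\eps/2$, we have $\|w-\one_S\|_1\le\kappa/(8\sqrt N)$.
\end{lemma}

\begin{proof}
The vector $g=\E[yx]$ has entries $\gamma M_{k-1}$ on $S$ and $\gamma M_{k+1}$ off $S$, so $s_1\rho_{\lambda_1}(g)=\one_S$. Soft-thresholding is $1$-Lipschitz, and each $\hat g_i$ has variance at most $1/n$. Hence
\[
\E\|w-\one_S\|_1^2\le s_1^2\,d\,\E\|\hat g-g\|^2\le s_1^2d^2/n,
\]
and Markov's inequality gives the claim.
\end{proof}

Fix any such $w$. The hidden layer is $\phi(x)=\psi(\ip wx)$, where $\psi(v)=(\ReLU(\sigma_jv+b_j))_{j\le N}$. The map $\psi$ is $\sqrt N$-Lipschitz, and the entries of $\phi(x)$ are at most $2d+2$. So for every $x$,
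\begin{equation}\label{eq:features}
\|\phi(x)-\psi(U(x))\|\le\kappa/8,\qquad \|\phi(x)\|^2\le N^3.
\end{equation}

\paragraph{The Ridge Solution.} Let $\bar a$ minimize $\E(\gamma\chi_S(x)-\ip a{\phi(x)})^2+\kappa^2\|a\|^2$, and let $r(x)=\gamma\chi_S(x)-\ip{\bar a}{\phi(x)}$. Comparison with $a=0$, and the vanishing of the gradient at $\bar a$, give
\begin{equation}\label{eq:normal}
\E r^2\le\gamma^2,\qquad\|\bar a\|\le\gamma/\kappa,\qquad\E[r\phi]=\kappa^2\bar a.
\end{equation}

\begin{lemma}[The Ridge Solution Has a Margin Everywhere]\label{lem:ridge}
For all $x\in\{\pm1\}^d$, we have $|r(x)|\le\gamma/2$.
\end{lemma}

\begin{proof}
For integers $v\in[-d,d]$ and $b\in[0,d]$, the step function
\[
\one[\pm v\le b]=\ReLU(b+1\mp v)-\ReLU(b\mp v)
\]
is a difference of two coordinates of $\psi(v)$. Every point indicator is a signed sum of at most three such steps:
\begin{align*}
\one[\pm v=b]&=\one[\pm v\le b]-\one[\pm v\le b-1]\qquad(b\ge1),\\
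\one[v=0]&=\one[v\le0]+\one[-v\le0]-\one[v\le d].
\end{align*}
So each value $u$ of $U$ has a vector $h_u$ with $\ip{h_u}{\psi(U)}=\one[U=u]$ and $\|h_u\|\le3\sqrt2<5$. By \eqref{eq:features} and \eqref{eq:normal},
\[
\|\E[r\psi(U)]\|\le\kappa^2\|\bar a\|+\tfrac\kappa8\E|r|\le\tfrac98\kappa\gamma .
\]
Together with \eqref{eq:mass}, this yields
\[
\big|\E[r\mid U=u]\big|=\frac{|\ip{h_u}{\E[r\psi(U)]}|}{\Pr[U=u]}\le5N\cdot\tfrac98\kappa\gamma\le\frac\gamma4 .
\]
On the set $\{U=u\}$ the parity is constant, so by \eqref{eq:features} any two values of $r$ there differ by at most $\|\bar a\|\kappa/4\le\gamma/4$. Each of them is thus within $\gamma/4$ of $\E[r\mid U=u]$.
\end{proof}

\paragraph{Second Layer Training.} We now compare the last iterate with $\bar a$ at a single point.

\begin{lemma}[SGD Stays Within the Margin]\label{lem:sgd}
For each $x^*\in\{\pm1\}^d$, we have $\Pr\big[|\ip{a^T-\bar a}{\phi(x^*)}|\ge\gamma/2\big]<\eps/2$.
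\end{lemma}

\begin{proof}
Write $\phi_t=\phi(x_t)$ and $\zeta_t=y_t-\ip{\bar a}{\phi_t}$. Lemma~\ref{lem:ridge} gives $|\zeta_t|\le3$. The update can be written as
\[
a^t-\bar a=B_t(a^{t-1}-\bar a)+s_2\xi_t,\qquad B_t=(1-s_2\lambda_2)I-s_2\phi_t\phi_t^\top,\qquad\xi_t=\zeta_t\phi_t-\lambda_2\bar a.
\]
Here $\E\xi_t=0$ by \eqref{eq:normal}, and $0\preceq B_t\preceq(1-s_2\lambda_2)I$ because $s_2(\lambda_2+N^3)\le1$. Send the test vector backwards by setting $z_T=\phi(x^*)$ and $z_{t-1}=B_tz_t$. Since $B_t$ is symmetric,
\begin{equation}\label{eq:unroll}
\ip{a^T-\bar a}{\phi(x^*)}=\ip{a^0-\bar a}{z_0}+Z,\qquad Z=s_2\sum_{t=1}^T\ip{\xi_t}{z_t}.
\end{equation}
As $\|a^0-\bar a\|\le\sqrt N+1/\kappa\le25N$, the first term is at most $25N\cdot e^{-s_2\lambda_2T}N^{3/2}\le\gamma/4$ in absolute value.

To bound $Z$, note that $B_t^2\preceq B_t\preceq I-s_2\phi_t\phi_t^\top$. This gives $s_2\ip{\phi_t}{z_t}^2\le\|z_t\|^2-\|z_{t-1}\|^2$, which telescopes to
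\begin{equation}\label{eq:energy}
s_2\sum_{t=1}^T\ip{\phi_t}{z_t}^2\le\|z_T\|^2\le N^3.
\end{equation}
The vector $z_t$ depends only on the samples after time $t$. Conditionally on these, $\ip{\xi_t}{z_t}$ is $\zeta_t\ip{\phi_t}{z_t}$ minus its mean, and all later summands of $Z$ are fixed. The summands are therefore orthogonal, and
\[
\E Z^2\le s_2^2\sum_{t=1}^T\E\big[\zeta_t^2\ip{\phi_t}{z_t}^2\big]\le9s_2N^3 .
\]
By Markov's inequality, $\Pr[|Z|\ge\gamma/4]\le144s_2N^3/\gamma^2<\eps/2$.
\end{proof}

\paragraph{Final Bound on the Test Error.} Fix $x^*$. By the three lemmas, with probability greater than $1-\eps$ we have $|\ip{a^T}{\phi(x^*)}-\gamma\chi_S(x^*)|<\gamma$, and hence $\hat h(x^*)=\chi_S(x^*)$. Averaging over $x^*\sim\cD$ and using \eqref{eq:risk} gives $\E[L_{\cD,f}(\hat h)]<\eta+\eps$.

\paragraph{Degenerate Cases.} Only the first step needs attention. If $k=0$, take $\lambda_1=s_1=1$, so that $w=0=\one_S$. If $k=1$ and $d\le2$, then $M_0-M_2\ge1/3$ and nothing changes. If $k=d=2$, the population gradient vanishes. In that case take $n=1$, $\lambda_1=1/2$ and $s_1=2$, so that $w\in\{\pm1\}^2$, and redefine $U(x)=\ip wx$. This integer determines the parity, \eqref{eq:features} is immediate, and the lower bound $1/N$ in \eqref{eq:mass} holds because every point has mass at least $1/8$. Lemmas~\ref{lem:ridge} and~\ref{lem:sgd} use nothing else about $U$. \qed

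\section{Proof of Theorem~\ref{thm:whp}}\label{app:whp}

Keep the choices of Appendix~\ref{app:proof}, including the formula for $T$, except that now
\[
n=\left\lceil\frac{128Nd^2s_1^2}{\kappa^2}\log\frac{4d}\delta\right\rceil,\qquad s_2=\frac{\gamma^2}{576N^3\log(2^{d+2}/\delta)} .
\]
When $k=0$ or $k=d=2$, keep the first step given there, which never fails.

\paragraph{First Layer Training.} Hoeffding's inequality gives $\Pr[|\hat g_i-g_i|>\tau]\le2e^{-n\tau^2/2}$. Take $\tau=\kappa/(8\sqrt N\,ds_1)$ and a union bound over $i$. The conclusion of Lemma~\ref{lem:first} then holds with probability at least $1-\delta/2$. Fix such a $w$.

\paragraph{Second Layer Training.} Fix $x^*$, let $X_t=s_2\zeta_t\ip{\phi_t}{z_t}$, and let $\E_t$ denote expectation given the samples after time $t$. In \eqref{eq:unroll} we have $Z=\sum_t(X_t-\E_tX_t)$. Put $\nu=9s_2N^3$. Then $|X_t|\le\nu/3$, and $\sum_tX_t^2\le\nu$ by \eqref{eq:energy}. For $\beta=\pm\gamma/(8\nu)$, the inequality $e^{v-v^2}\le1+v$, valid for $|v|\le1/2$, gives
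\[
\E_t\,e^{\beta X_t-\beta^2X_t^2}\le1+\beta\E_tX_t\le e^{\beta\E_tX_t}.
\]
Integrating out the samples in the order $t=1,\dots,T$ yields $\E\exp(\beta Z-\beta^2\sum_tX_t^2)\le1$, and so $\E e^{\beta Z}\le e^{\beta^2\nu}$. By Markov's inequality,
\[
\Pr[|Z|\ge\gamma/4]\le2e^{-\gamma^2/(64\nu)}=2^{-d-1}\delta .
\]
With probability at least $1-\delta/2$, therefore, $|Z|<\gamma/4$ at all $2^d$ points $x^*$. The first term of \eqref{eq:unroll} is still at most $\gamma/4$ in absolute value, so Lemma~\ref{lem:ridge} gives $\hat h=\chi_S$ everywhere. \qed

\end{document}
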